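# Oblivious Bounds on the Probability of Boolean Functions by Substitution

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Gatterbauer and Suciu on *oblivious bounds*. The theorem tells which probabilities can be given to independent copies of a Boolean variable so that the resulting *dissociation* bounds the probability of the original function from above or below. We rebuild the original variable from its copies, as their conjunction, as their disjunction, or as one suitably chosen copy. After this *substitution*, each of the four bounds is a logical implication between two events. The proof covers the whole theorem, including its converses, and uses no induction, no inclusion-exclusion, and no classification of restricted functions. It also shows that two of the four bounds hold for dissociations of any shape.

## 1. INTRODUCTION

Evaluating a query over a probabilistic database amounts to computing the probability of a Boolean expression. This problem is #P-hard, but it is easy when no variable is repeated. *Dissociation* therefore replaces the occurrences of a variable $x$ with independent copies $x'_1,\dots,x'_d$, and thereby turns a function $f(x,\mathbf y)$ into a function $f'(\mathbf x',\mathbf y)$. The main theorem of Gatterbauer and Suciu [2014, Theorem 4.8] treats copies that lie in separate conjuncts or in separate disjuncts. It determines which probabilities $p'_j$ make $\mathbb P[f']$ an upper or lower bound on $\mathbb P[f]$, whatever the probabilities of $\mathbf y$ are.

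We know of two earlier proofs: (1) a calculation for two copies by inclusion-exclusion, followed by induction [Gatterbauer and Suciu 2011]; and (2) a shorter argument that expands both functions over all valuations of $\mathbf y$, classifies the restricted functions, and compares their probabilities case by case [Gatterbauer and Suciu 2014]. Both evaluate $f$ and $f'$ in different probability spaces and then compare numbers.

This paper puts both functions in *one space* and compares events. From the copies we construct a Boolean random variable that is independent of $\mathbf y$, and we substitute it for $x$. The substitute is chosen so that the resulting event implies $f'$ or is implied by it (Fig. 1).

| Dissociation | Bound | Substitute $z$ for $x$ | $\mathbb P[z]$ | Implication |
|---|---|---|---|---|
| any | upper | $\bigwedge_j x'_j$ | $\prod_j p'_j$ | $f(z,\mathbf y)\Rightarrow f'$ |
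| any | lower | $\bigvee_j x'_j$ | $1-\prod_j(1-p'_j)$ | $f'\Rightarrow f(z,\mathbf y)$ |
| conjunctive | lower | one copy, chosen by $\mathbf y$ | $p$ | $f'\Rightarrow f(z,\mathbf y)$ |
| disjunctive | upper | one copy, chosen by $\mathbf y$ | $p$ | $f(z,\mathbf y)\Rightarrow f'$ |

Fig. 1. The four bounds as implications. In the last two rows, every copy has probability $p=\mathbb P[x]$.

*Example* 1.1 (*Two Clauses*). Let

$$f=(x\vee y_1)(x\vee y_2)=x\vee y_1y_2,\qquad f'=(x'_1\vee y_1)(x'_2\vee y_2).$$

Let $z$ be $x'_1$ when $y_1$ is false, and $x'_2$ otherwise. Then

$$x'_1x'_2\vee y_1y_2\;\Rightarrow\; f'\;\Rightarrow\; z\vee y_1y_2 .$$

The left expression is $f$ with $x'_1x'_2$ in the role of $x$, so it has probability $\mathbb P[f]$ when $p'_1p'_2=p$. The right expression is $f$ with $z$ in the role of $x$, and it has probability $\mathbb P[f]$ when $p'_1=p'_2=p$. The first choice thus makes $\mathbb P[f']$ an upper bound, and the second makes it a lower bound. ∎

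**Main contributions.** (1) We prove the oblivious bounds theorem at full strength directly from its definitions; and (2) we read off from the proof that two of the bounds need no assumption on the shape of the dissociation, and that the error of each optimal bound is the probability of an explicit event. The simplification concerns the four bounds. For the converses we keep the brief argument of Gatterbauer and Suciu.

**Outline.** Section 2 fixes notation, and Sect. 3 recalls dissociation. Section 4 states and proves the theorem, and Sect. 5 draws consequences from the proof. Section 6 compares it with earlier work, and Sect. 7 concludes.

## 2. GENERAL NOTATIONS AND CONVENTIONS

We write $[d]=\{1,\dots,d\}$, bold letters for vectors, a bar for complements, and juxtaposition for conjunction. Truth values are ordered by $0<1$, so $g\le h$ means $g\Rightarrow h$. A function is *positive* in a variable if raising that variable never lowers the function.

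The variables $x$, $\mathbf x'=\langle x'_1,\dots,x'_d\rangle$ with $d\ge1$, and $\mathbf y=\langle y_1,\dots,y_n\rangle$ are mutually independent. They are true with probabilities $p$, $\mathbf p'$, and $\mathbf q$, respectively, which may include 0 and 1. We display these probabilities as subscripts of $\mathbb P$ where needed.

We use one standard fact, which we call *monotonicity*: if $g$ is positive in a variable $w$, then $\mathbb P[g]$ is nondecreasing in $\mathbb P[w]$. Indeed, let $g_0\le g_1$ result from setting $w$ to 0 and to 1. Then

$$\mathbb P[g]=\mathbb P[g_0]+\mathbb P[w]\cdot\big(\mathbb P[g_1]-\mathbb P[g_0]\big). \tag{1}$$

## 3. DISSOCIATION OF BOOLEAN FUNCTIONS

The following notions are due to Gatterbauer and Suciu [2014]. Their theorem concerns a single dissociated variable, so we define only that case.

*Definition* 3.1 (*Dissociation*). A Boolean function $f'(\mathbf x',\mathbf y)$ that is positive in $\mathbf x'$ is a *dissociation* of

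$$f(x,\mathbf y)=f'(x,\dots,x,\mathbf y).$$

It is *conjunctive* if $f'=\bigwedge_{j\in[d]} f_j(x'_j,\mathbf y)$ for some Boolean functions $f_j$, and *disjunctive* if $f'=\bigvee_{j\in[d]} f_j(x'_j,\mathbf y)$.

Thus $f$ is positive in $x$. We assume nothing about the dependence on $\mathbf y$, and the individual $f_j$ need not be positive.

*Definition* 3.2 (*Oblivious Bounds*). The vector $\mathbf p'$ is an *oblivious upper bound* for $p$ if $\mathbb P_{\mathbf p',\mathbf q}[f']\ge\mathbb P_{p,\mathbf q}[f]$ for all $\mathbf q\in[0,1]^n$. It is an *oblivious lower bound* if the reverse inequality holds for all $\mathbf q$.

*Definition* 3.3 (*Cover*). A conjunctive dissociation *covers* $\mathbf s\subseteq[d]$ if some valuation $\nu\in\{0,1\}^n$ gives $f'(\mathbf x',\nu)=\bigwedge_{j\in\mathbf s}x'_j$. A disjunctive dissociation covers $\mathbf s$ if some $\nu$ gives $f'(\mathbf x',\nu)=\bigvee_{j\in\mathbf s}x'_j$.

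## 4. OBLIVIOUS BOUNDS BY SUBSTITUTION

THEOREM 4.1 (OBLIVIOUS BOUNDS [Gatterbauer and Suciu 2014, Theorem 4.8]). *For a conjunctive dissociation $f'$ of $f$:*

(1) *The condition "$p'_j\le p$ for all $j$" suffices for $\mathbf p'$ to be an oblivious lower bound for $p$. It is necessary if $f'$ covers every singleton.*

(2) *The condition $\prod_j p'_j\ge p$ suffices for an oblivious upper bound. It is necessary if $f'$ covers $[d]$.*

*For a disjunctive dissociation $f'$ of $f$:*

(3) *The condition "$p'_j\ge p$ for all $j$" suffices for an oblivious upper bound. It is necessary if $f'$ covers every singleton.*

(4) *The condition $\prod_j(1-p'_j)\ge1-p$ suffices for an oblivious lower bound. It is necessary if $f'$ covers $[d]$.*

PROOF. Fix $\mathbf q$ and let $F(r)=\mathbb P_{r,\mathbf q}[f]$, which is nondecreasing in $r$. Any Boolean random variable $z$ independent of $\mathbf y$ has $\mathbb P[f(z,\mathbf y)]=F(\mathbb P[z])$.

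*Bounds (2) and (4).* Every copy lies between the conjunction and the disjunction of all copies, so positivity gives

$$f\big(\textstyle\bigwedge_j x'_j,\mathbf y\big)\;\le\; f'(\mathbf x',\mathbf y)\;\le\; f\big(\bigvee_j x'_j,\mathbf y\big). \tag{2}$$

Hence $F(\prod_j p'_j)\le\mathbb P[f']\le F(1-\prod_j(1-p'_j))$, which yields both bounds.

*Bounds (1) and (3).* By monotonicity we may assume that all $p'_j=p$. Let $z=x'_J$ for an index $J$ that depends only on $\mathbf y$. Given $\mathbf y$, this is a fixed copy and is true with probability $p$. So $z$ is independent of $\mathbf y$, and $\mathbb P[f(z,\mathbf y)]=F(p)$. A conjunction or disjunction of truth values equals one of them, which allows the following choices of $J$:

- For (1), choose $J$ with $f_J(0,\mathbf y)=f(0,\mathbf y)$. Then $f'\le f(z,\mathbf y)$: for $z=0$ the right side equals the $J$-th conjunct of $f'$, and for $z=1$ this is positivity.
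- For (3), choose $J$ with $f_J(1,\mathbf y)=f(1,\mathbf y)$. Then $f'\ge f(z,\mathbf y)$: for $z=1$ the right side equals the $J$-th disjunct of $f'$, and for $z=0$ this is positivity.

Taking probabilities yields both bounds.

*Necessity.* Let $\nu$ witness that $f'$ covers $\mathbf s\ne\emptyset$, and take $\mathbf q=\nu$. Then $f(x,\nu)=x$, so $\mathbb P[f]=p$. Also, $\mathbb P[f']$ is $\prod_{j\in\mathbf s}p'_j$ in the conjunctive case and $1-\prod_{j\in\mathbf s}(1-p'_j)$ in the disjunctive case. For $\mathbf s=\{j\}$ and $\mathbf s=[d]$, the assumed bounds are exactly the stated conditions. □

## 5. DISSOCIATION BOUNDS AS IMPLICATIONS

The proof uses less than the theorem assumes, and it identifies the error of each bound.

COROLLARY 5.1 (WEAKER ASSUMPTIONS AND EXACT ERRORS).

(a) *The conditions in (2) and (4) are sufficient for every dissociation, whether or not it is conjunctive or disjunctive.*

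(b) *All four bounds remain valid for arbitrarily correlated variables $\mathbf y$, provided that the vector $\mathbf y$ is independent of $(x,\mathbf x')$.*

(c) *Suppose that the condition of one of the four bounds holds with equality (for all $j$ in (1) and (3)), and let $z$ be the substitute used in its proof. Then $|\mathbb P[f']-\mathbb P[f]|=\mathbb P[f'\ne f(z,\mathbf y)]$.*

PROOF. (a) Equation 2 uses only positivity. (b) We applied Eq. 1 only to $x$ and its copies, and never used independence among the $y_i$. (c) The event $f(z,\mathbf y)$ has probability $F(p)=\mathbb P[f]$, and it contains or is contained in the event $f'$. □

Statement (b) is also a consequence of [Gatterbauer and Suciu 2014, Corollary 4.5]. The equality cases in (c) are their *optimal* oblivious bounds. They point out that such bounds do not, in general, come from adding or removing models of $f$. The proof shows that they do come from adding or removing models of the equally probable function $f(z,\mathbf y)$.

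*Example* 5.2 (*Two Clauses continued*). In Example 1.1, the events $f'$ and $z\vee y_1y_2$ differ exactly on $x'_1\bar x'_2\bar y_1\bar y_2$. The lower bound with $p'_1=p'_2=p$ therefore has error $p\,\bar p\,\bar q_1\bar q_2$. ∎

*Example* 5.3 (*Majority*). Statement (a) has no counterpart for bounds (1) and (3). The majority of three copies is a dissociation of $f=x$. When all $p'_j=p$, its probability is $3p^2-2p^3$. This is below $p$ for $0<p<\frac12$ and above $p$ for $\frac12<p<1$. ∎

## 6. RELATED WORK AND DISCUSSION

**Earlier proofs.** The closest work is that of Gatterbauer and Suciu [2014, Sects. 4.2–4.3], whose proof is the simplest earlier one that we know. It is already elementary and has four steps:

1. Expand $f$ and $f'$ over all valuations $\nu$, and derive a criterion for oblivious bounds (their Prop. 4.4).
2. Show that each restriction of a conjunctive $f'$ is a constant or the conjunction of a subset $\mathbf s$ of the copies.
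3. For each direction, match this form against the three possibilities $0$, $1$, and $x$ for the restriction of $f$, and exclude the incompatible combinations.
4. Estimate the subproducts $\prod_{j\in\mathbf s}p'_j$.

The disjunctive half is then left to duality.

For bounds (2) and (4), Eq. 2 replaces all four steps, and the product conditions appear simply as the probabilities of the two substitutes. For bounds (1) and (3), the choice of one index replaces the classification, the matching, and the estimates. What remains of the first step is the one sentence showing that $x'_J$ is independent of $\mathbf y$. The use of probabilities 0 and 1 for the converses is taken from their paper.

Later work applies the theorem to query plans [Gatterbauer and Suciu 2017] and anytime approximation [Van den Heuvel et al. 2018], and develops related bounds for weighted model counting [Chou et al. 2018].

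**Reliability and percolation.** Both kinds of substitute have precedents. Equation 2 is a version, with parameters $\mathbf y$, of the classical fact that a coherent system lies between the series and the parallel system on its components [Barlow and Proschan 1975, Ch. 1]. Bounds in the spirit of (1) and (3), where repeated components become independent and keep their probabilities, appear in the path and cut bounds of Esary and Proschan [1963] and in the percolation comparisons of McDiarmid [1981]. Identifying a variable with an adaptively chosen copy is a familiar coupling device. Benjamini and Schramm [1996, Theorem 1] use it to compare percolation on a graph and on a quotient, and Martineau et al. [2025] study far more general choices. Our proof relies on none of these results. Its contribution is the observation that these two devices, in their simplest forms, give all four oblivious bounds.

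## 7. OUTLOOK

We proved the oblivious bounds theorem by substituting a function of the copies for the original variable. The substitutes used here depend either on the copies alone or on one copy selected by $\mathbf y$. Any other substitute that is independent of $\mathbf y$ and makes $f(z,\mathbf y)$ comparable with $f'$ gives a bound in the same way. This may help to sharpen Corollary 5.1(a) for dissociations that nest conjunctions and disjunctions.
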